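# Counting and Classifying the Local Maxima of a Shallow ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf, Benaim and Galanti model a finite set as the local maxima of a value function. On the real line, they show that this takes about $2m$ neurons for $m$ points, against at least $3m$ for a network that outputs the class label. We determine how much more can be saved in dimension $d\ge2$, for strict local maxima and ReLU networks with one hidden layer. Two results are proved. (i) For $k\ge3d-2$, the largest number of local maxima of a network with $2k-1$ neurons is exactly $\binom kd$. This gives, up to one neuron, the least width that can produce at least $m$ local maxima, for every $m>\binom{3d-2}{d}$. (ii) For fixed $d$, recognizing the local maxima of an $n$-neuron network by the sign of another one-hidden-layer network takes $\Theta(n^d)$ neurons in the worst case. The lower bound allows arbitrary weights and a small error rate, depending only on $d$, on a finite test set.

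## 1 Introduction

> ...there may be innumerable other peaks... (Wright, 1932)

A landscape can be much easier to describe than the list of its peaks. A few selective pressures may sustain many species, and a few design goals may leave many designs that no small change improves. Wolf, Benaim and Galanti (2019) build a form of unsupervised learning on this view, treating the samples as local maxima of an unknown value function $v$.

Their evidence that this saves neurons is one-dimensional. Any $m$ real numbers are the local maxima of a ReLU network with one hidden layer of $2m$ neurons, and $2m-1$ neurons are necessary. A network that outputs the membership label with sufficiently small error needs $3m$. We ask how far the width of the value function can drop in $\mathbb R^d$, and how far the ratio $3/2$ can grow.

For collinear points the bound $2m-1$ persists, so any saving must come from the geometry of the set. We find the largest possible saving (Thm. 1). For $d\ge2$ and $k\ge3d-2$,

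$$\text{the maximum number of strict local maxima with }2k-1\text{ neurons is }\binom kd .$$

For example, 99 neurons in $\mathbb R^{10}$ can have 10,272,278,170 strict local maxima, and no more. For fixed $d$, the bound $2m-1$ therefore becomes $(2+o(1))(d!\,m)^{1/d}$, and this is attained. If the dimension is free, the maximum for $n$ neurons is $2^{n/2}$, up to a factor $O(\sqrt n)$.

We then show that a classifier with one hidden layer cannot always share in this saving (Thm. 2). For fixed $d\ge2$, some networks with $n$ neurons have $\Theta(n^d)$ local maxima, and recognizing them takes $\Omega(n^d)$ neurons. The classifier thus does no better, up to a factor depending on $d$, than storing the points one by one. The ratio $3/2$ becomes $\Theta(n^{d-1})$, and no larger order is possible.

## 2 Related Work

The closest result is Thm. 1 of Wolf et al. (2019), described above. Adding $d$ copies of their construction, one per coordinate, gives $\lfloor n/2d\rfloor^d$ local maxima. Counting the vertices of the arrangement of neuron hyperplanes gives the upper bound $\binom nd$. For large $n$, these differ by a factor of about $(2d)^d/d!$. We know of no sharper published bounds.

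The remaining literature falls into three groups. The first counts linear regions (Montúfar et al., 2014; Serra et al., 2018). For one hidden layer, that count depends only on the hyperplanes, whereas local maxima also depend on the output weights. The second group studies topology. Grigsby et al. (2022) apply piecewise linear Morse theory to ReLU networks, and Ergen & Grillo (2024) bound the Betti numbers of decision regions, with an $O(n^d)$ bound on the number of components for one hidden layer. The third group shows that testing local optimality of piecewise affine functions is co-NP-hard (Tian & So, 2025). This concerns growing dimension and gives no width bound for fixed $d$.

Several ingredients of our proofs are borrowed. The first construction uses the cyclic arrangement, which is dual to points on the moment curve (Gale, 1963). The second uses tilted hyperplanes to make a direction of ascent depend on a parity, as in the cube of Klee & Minty (1972). Ruling out a sign representation by an orthogonal signed measure is standard for threshold functions (Aspnes et al., 1994). Safran (2026) bounds the width needed for exact representation by placing local obstructions in general position. Our obstructions must lie on the few hyperplanes of $v$, so they are far from general position, and Lem. 4 deals with this.

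## 3 Method

Let $\phi(u)=\max(0,u)$ and $[k]=\{1,\dots,k\}$. A *network with $n$ neurons* is a function

$$v(x)=\lambda_0(x)+\sum_{i=1}^n\alpha_i\,\phi(\lambda_i(x)),\qquad x\in\mathbb R^d,$$

where the $\lambda_i$ are affine and the $\alpha_i$ are real. Wolf et al. take $\lambda_0=0$. Our impossibility results allow any $\lambda_0$, and the value functions we construct have $\lambda_0=0$.

As in their work, local maxima are strict: $x$ is a *local maximum* if $v(x')<v(x)$ for all $x'\ne x$ near $x$. We set $c_v(x)=1$ at local maxima and $c_v(x)=-1$ elsewhere. A *classifier with $N$ neurons* outputs $1$ where $f\ge0$ and $-1$ where $f<0$, for a network $f$ with $N$ neurons. Lower bounds for such classifiers also apply to networks that must output the label itself.

### 3.1 Architecture

Let $k\ge d\ge2$. We identify $x\in\mathbb R^d$ with the monic polynomial

$$P_x(t)=t^d+x_dt^{d-1}+\dots+x_2t+x_1 .$$

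For each $t$, the value $P_x(t)$ is affine in $x$. Put $u_i=-P_x(i)$ for $2\le i\le k-1$, and $u_1=u_k=0$. For a small $\epsilon>0$, define

$$
\begin{aligned}
v(x)={}&\sum_{j=1}^{k-1}\phi\Big(u_j+u_{j+1}-\epsilon P_x\big(j+\tfrac12\big)\Big)-2\sum_{i=2}^{k-1}\phi(u_i)\\
&-\phi\big((-1)^{d-1}P_x(1)\big)-\phi\big(-P_x(k)\big).
\end{aligned}\tag{1}
$$

This network has $2k-1$ neurons. Its local maxima turn out to be the polynomials with $d$ distinct roots in $[k]$.

The idea is that $\phi(u+u')-\phi(u)-\phi(u')$ is negative when $uu'<0$ and zero otherwise. At $\epsilon=0$, the first line of (1) is a sum of such terms, so it penalizes sign changes that occur strictly between integers. The $\epsilon$ term decides the state of a neuron that lies between two adjacent roots. Together with the last two neurons, it also holds in place the roots at $1$ and $k$.

### 3.2 Negative Point Generation

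The separation from classifiers uses a second construction, with negative points close to the positive ones. Fix $d\ge2$ and $k\ge1$, and let

$$r_i=2^{d-i+2}\quad(i\in[d]),\qquad R=\prod_{i=1}^dr_i=2^{d(d+3)/2}.$$

Choose $dk$ algebraically independent numbers $b_{i,a}$, with $0<b_{i,1}<\dots<b_{i,k}<1$ for each $i$. Take $\rho>0$ so small that the intervals $[b_{i,a}-\rho,\,b_{i,a}+\rho]$ are disjoint and lie in $(0,1)$, and the following holds.

**(G)** Let $\emptyset\ne T\subseteq[d]$. If $|T|+1$ tuples $\mathbf a\in[k]^T$ differ pairwise in every coordinate, then the corresponding points $(b_{i,a_i})_{i\in T}$ are affinely independent, and remain so when each of their coordinates moves by at most $\rho$.

Such a $\rho$ exists because there are finitely many relevant determinants, and each is nonzero by algebraic independence.

Let $\delta=\rho/(r_1+1)$. For $a\in[k]$ and $j\in[r_i]$, put

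$$t_{i,a,j}(y)=b_{i,a}+\delta\Big(j+(-1)^j\,\frac y4\Big).$$

For fixed $i$ and $y\in[0,1]$, these numbers lie within $\rho$ of $b_{i,a}$ and increase strictly in the lexicographic order of $(a,j)$. For $\mathbf a\in[k]^d$ and $\mathbf j\in\prod_i[r_i]$, define the point $x(\mathbf a,\mathbf j)\in(0,1)^d$ recursively by

$$x_i=t_{i,a_i,j_i}(x_{i-1}),\qquad x_0:=0.\tag{2}$$

These $Rk^d$ distinct points form the test set $\mathbb X$. The $R$ points that share $\mathbf a$ form a *cluster*. The label of $x(\mathbf a,\mathbf j)$ is $(-1)^{j_1+\dots+j_d}$, so half of each cluster is positive.

### 3.3 Analysis

Appendix A proves that the network (1) is optimal for $k\ge3d-2$. Appendix B proves that, for fixed $d$, the labels on $\mathbb X$ come from a value function with $O(k)$ neurons, while a classifier needs $\Omega(k^d)$.

## 4 Discussion

The factor 2 in the one-dimensional bound has the same cause in every dimension. Neurons with negative output weights create the peaks, neurons with positive output weights separate them, and an optimal wide network divides its neurons about equally between the two tasks.

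The large advantage over classifiers depends on hard negatives, which are also what Wolf et al. use in training. If the negatives have a density, as in their theorem, then a sign classifier needs at most three times the width of the value function (Thm. 2(3)).

Some questions remain open. For even widths, and for $k<3d-2$, we give bounds on the number of local maxima but no general exact formula. The separation concerns classifiers with one hidden layer, and the error rate it tolerates is $2^{-\Theta(d^2)}$. We do not know whether the exponent $d$ persists at an error rate independent of $d$.

## A Analysis

### A.1 The Number of Local Maxima

Write $\Phi_d(q)=\sum_{i=0}^d\binom qi$. We use the classical fact that $q$ hyperplanes cut $\mathbb R^d$ into at most $\Phi_d(q)$ regions (Buck, 1943).

**Theorem 1.** *Let $k\ge d\ge2$.*

1. *For small enough $\epsilon>0$, the network (1), which has $2k-1$ neurons, has exactly $\binom kd$ local maxima.*
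2. *If $k\ge3d-2$, every network on $\mathbb R^d$ with $2k-1$ neurons has at most $\binom kd$ local maxima.*
3. *Every network on $\mathbb R^d$ with $2k$ neurons has at most $\binom kd+\binom k{d-2}+\binom k{d-4}+\cdots$ local maxima.*

The upper bounds come from counting the two signs of output weights separately.

**Lemma 1.** *A network on $\mathbb R^d$ with $p$ negative and $q$ positive output weights has at most $\min\{\binom pd,\Phi_d(q)\}$ local maxima.*

*Proof.* After absorbing constant neurons into $\lambda_0$, we may assume that $\lambda_1,\dots,\lambda_n$ are nonconstant.

Let $x$ be a local maximum, and consider the neurons with $\alpha_i<0$ and $\lambda_i(x)=0$. Suppose that their gradients do not span $\mathbb R^d$, and take a line through $x$ orthogonal to all of these gradients. On this line, every neuron with a negative weight is affine near $x$. Hence $v$ is convex on the line near $x$, which is impossible at a strict maximum. Thus $x$ is the unique common zero of some $d$ of the functions $\lambda_i$ with $\alpha_i<0$. This gives the bound $\binom pd$.

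Now let $K$ be the closure of a region cut out by the hyperplanes $\lambda_i=0$ with $\alpha_i>0$. The set $K$ is convex and $v$ is concave on it. A strict local maximum lying in $K$ is therefore the unique maximizer of $v$ on $K$. At most $\Phi_d(q)$ such sets cover $\mathbb R^d$. ∎

*Proof of Thm. 1.* For part 1, fix $I\subseteq[k]$ with $|I|=d$. Let $x_I$ be the point whose polynomial is $P(t)=\prod_{i\in I}(t-i)$. Put $y_i=P_x(i)$ for $i\in I$. Lagrange interpolation gives

$$P_x(t)=P(t)+\sum_{i\in I}y_i\,\frac{P(t)}{(t-i)P'(i)},\tag{3}$$

so $(y_i)_{i\in I}$ are affine coordinates centered at $x_I$. We compute $v$ near $x_I$ in these coordinates.

Let $A=\{j\in[k-1]:P(j+\frac12)<0\}$. This set is nonempty, because $P$ is negative between its two largest roots.

The polynomial $P$ has no root in $(j,j+1)$. At $x_I$, each of $u_j$ and $u_{j+1}$ is therefore zero or has the sign of $-P(j+\frac12)$. It follows that the input to the $j$-th neuron of the first sum in (1) is strictly positive if $j\in A$, and strictly negative otherwise. Near $x_I$, the first line of (1) thus equals

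$$\sum_{i=2}^{k-1}\big(\nu_iu_i-2\phi(u_i)\big)-\epsilon\sum_{j\in A}P_x\big(j+\tfrac12\big),\qquad \nu_i=|A\cap\{i-1,i\}|.\tag{4}$$

Consider the $i$-th term of the first sum in (4).

- If $i\notin I$, then $P$ has constant sign on $(i-1,i+1)$. Either $u_i>0$ and $\nu_i=2$, or $u_i<0$ and $\nu_i=0$. In both cases the term vanishes near $x_I$.
- If $i\in I$, then $P$ changes sign at $i$, so $\nu_i=1$. The term is $u_i-2\phi(u_i)=-|y_i|$.

The two neurons on the second line of (1) vanish near $x_I$ when $1\notin I$ and when $k\notin I$, respectively.

By (3), the $\epsilon$ term of (4) is a constant plus $\epsilon\sum_{i\in I}\gamma_iy_i$, where

$$\gamma_i=\sum_{j\in A}\frac{|P(j+\frac12)|}{(j+\frac12-i)\,P'(i)}.$$

If $1\in I$, every summand of $\gamma_1$ has the sign $(-1)^{d-1}$. If $k\in I$, every summand of $\gamma_k$ is negative. Since $A\neq\emptyset$, these two coefficients are nonzero. Altogether, near $x_I$ we have $v(x)-v(x_I)=\sum_{i\in I}g_i$, where

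$$
g_i=\begin{cases}
\epsilon\gamma_iy_i-|y_i|,&1<i<k,\\
\epsilon|\gamma_1|z-\phi(z)\ \text{ with }z=(-1)^{d-1}y_1,&i=1,\\
\epsilon|\gamma_k|z-\phi(z)\ \text{ with }z=-y_k,&i=k.
\end{cases}
$$

The $\gamma_i$ do not depend on $\epsilon$, so we can choose $\epsilon>0$ with $\epsilon|\gamma_i|<1$ for all $I$ and all $i\in I$. Then $g_i$ vanishes at $y_i=0$ and is negative otherwise. Hence all $\binom kd$ points $x_I$ are local maxima. The network has $k$ negative output weights, so by Lem. 1 it has no others.

For part 2, we have $p+q\le2k-1$, so $p\le k$ or $q\le k-2$. By Lem. 1, it suffices to show that $\Phi_d(k-2)\le\binom kd$. Applying Pascal's rule twice gives

$$\binom kd-\Phi_d(k-2)=\binom{k-2}{d-1}-\sum_{i=0}^{d-3}\binom{k-2}{i}.\tag{5}$$

For $1\le i\le d-1$, the assumption $k\ge3d-2$ implies

$$\binom{k-2}{i-1}\Big/\binom{k-2}{i}=\frac{i}{k-1-i}\le\frac{d-1}{k-d}\le\frac12 .$$

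The sum in (5) is therefore at most $(\frac14+\frac18+\cdots)\binom{k-2}{d-1}$, and (5) is nonnegative.

For part 3, we have $p\le k$ or $q\le k-1$. By Pascal's rule, the stated sum equals $\Phi_d(k-1)$, and it is at least $\binom kd$. Lem. 1 covers both cases. ∎

For $k\ge3d-2$, parts 1 and 3 determine the maximum at width $2k$ up to a factor $1+O(d^2/k^2)$. In terms of neurons, the uncertainty is a single neuron, as in the one-dimensional theorem of Wolf et al.

**Corollary 1.**

1. *Let $d\ge2$, $k\ge3d-1$ and $\binom{k-1}d<m\le\binom kd$. The least width of a network on $\mathbb R^d$ with at least $m$ local maxima is $2k-2$ or $2k-1$. For fixed $d$, this is $(2+o(1))(d!\,m)^{1/d}$.*
2. *Over all input dimensions, the largest number of local maxima of a network with $n$ neurons is at most $2^{n/2}$ and is $\Omega(2^{n/2}/\sqrt n)$.*

*Proof.* For the first claim, apply Thm. 1(1) to $k$ and Thm. 1(2) to $k-1$. For the second, Lem. 1 gives the bound $\min\{2^p,2^q\}\le2^{n/2}$. The lower bound follows from Thm. 1(1) with $k=\lceil n/2\rceil$ and $d=\lfloor k/2\rfloor$, by Stirling's formula. ∎

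### A.2 The Cost of Using a Classifier

**Theorem 2 (Informal).** *For fixed $d\ge2$, the worst-case width of a one-hidden-layer classifier for the local maxima of an $n$-neuron network is $\Theta(n^d)$.*

The number of local maxima alone does not imply this, since a structured set may have a small classifier. The proof assigns to each cluster of Sec. 3.2 a linear test that is positive on every network that classifies the cluster correctly. A single neuron contributes to only a bounded number of these tests, even though its hyperplane may pass through $k^{d-1}$ clusters.

## B A Formal Statement of the Separation

**Theorem 2.** *Let $d\ge2$ and $R=2^{d(d+3)/2}$.*

1. *For every $k\ge1$, there is a network $v$ with at most $2^{d+3}k$ neurons and a set $\mathbb X$ of $Rk^d$ points, exactly half of them local maxima of $v$, with the following property. Every classifier that disagrees with $c_v$ on at most a fraction $\frac1{2R}$ of $\mathbb X$ has at least $\frac{k^d}{2(d!)^2R}$ neurons.*
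2. *For every network $v$ with $n$ neurons, some classifier with at most $3(d+1)\binom nd$ neurons equals $c_v$ on all of $\mathbb R^d$.*
3. *Let $v$ have $n$ neurons, and let $D$ be a mixture of a distribution on its local maxima and a distribution with a density. Then classifiers with $3n$ neurons predict $c_v$ with arbitrarily small error under $D$.*

### B.1 Proof of Thm. 2

We use the notation of Sec. 3.2. The first lemma builds the value function.

**Lemma 2.** *There is a network $v$ with $\lambda_0=0$ and at most $2^{d+3}k$ neurons such that $c_v(x(\mathbf a,\mathbf j))=(-1)^{j_1+\dots+j_d}$ for all $\mathbf a,\mathbf j$.*

*Proof.* For $i\ge2$, list the $K=kr_i$ affine functions $t_{i,a,j}(x_{i-1})$ in lexicographic order as $\tau_1,\dots,\tau_K$, and put

$$z_i(x)=x_i-\tau_1-2\sum_{s=1}^K\phi(x_i-\tau_s)+2\sum_{s=1}^{K-1}\phi\Big(x_i-\frac{\tau_s+\tau_{s+1}}2\Big).$$

When $x_{i-1}\in[0,1]$, the $\tau_s$ are increasing, so $z_i(x)=-\min_s|x_i-\tau_s|$.

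Let $z_1$ be a continuous piecewise linear function of $x_1$ with the following slopes. At $t_{1,a,j}(0)$, the slope changes from $2$ to $0$ if $j$ is odd, and from $0$ to $-2$ if $j$ is even. Between each even point and the next odd point, one further breakpoint restores the slope $2$. With $\eta=\delta/4<1$, define

$$v(x)=\eta^{d-1}z_1(x_1)+2\sum_{i=2}^dz_i(x)+x_d .$$

Each $z_i$ is an affine function plus at most $2kr_i$ neurons. The total affine part costs two more neurons, by $u=\phi(u)-\phi(-u)$. Since $\sum_ir_i=2^{d+2}-4$, the width is at most $2^{d+3}k$.

Near $x^*=x(\mathbf a,\mathbf j)$, use the affine coordinates $e_i=x_i-t_{i,a_i,j_i}(x_{i-1})$, which vanish at $x^*$. There we have $z_i=-|e_i|$ for $i\ge2$, and

$$z_1(x_1)-z_1(x_1^*)=-|e_1|-(-1)^{j_1}e_1,\qquad x_d-x_d^*=\sum_{i=1}^d(-1)^{j_{i+1}+\dots+j_d}\,\eta^{d-i}e_i .$$

Therefore,

$$v(x)-v(x^*)=\eta^{d-1}\big(\kappa e_1-|e_1|\big)+\sum_{i=2}^d\big(\pm\eta^{d-i}e_i-2|e_i|\big),$$

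where $\kappa=(-1)^{j_2+\dots+j_d}-(-1)^{j_1}$. If $j_1+\dots+j_d$ is even, then $\kappa=0$ and $x^*$ is a local maximum. Otherwise $|\kappa|=2$, and $v$ increases along one direction of the $e_1$-axis. ∎

Next we construct the tests. A *row in direction $i$* consists of the $r_i$ points obtained by varying $j_i$ while fixing $\mathbf a$ and the other entries of $\mathbf j$.

**Lemma 3.** *There are nonzero weights $w(x)$, $x\in\mathbb X$, whose signs are the labels, such that $\sum_{x\in L}w(x)\lambda(x)=0$ for every row $L$ and every affine function $\lambda$.*

*Proof.* Fix $i$ and write $r=r_i$, which is even. For $y\in[0,1]$, the numbers $\theta_j=j+(-1)^jy/4$, $j\in[r]$, are increasing. Hence

$$\Delta_j(y)=\prod_{j'\ne j}(\theta_j-\theta_{j'})$$

has the sign $(-1)^j$. The factors with $j'\equiv j\pmod2$ are constants. The other $r/2$ factors have the form $\pm(s+y/2)$, for distinct odd integers $s$ with $|s|<r$.

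Let $Q(y)=\pm\prod_s(s+y/2)$, where $s$ ranges over all $r$ odd integers with $|s|<r$, and the sign is chosen so that $Q>0$ on $[0,1]$. Then $\psi_{i,j}=Q/\Delta_j$ is a polynomial of degree $r/2$, and it has the sign $(-1)^j$ on $[0,1]$.

For any polynomial $g$, the sum $\sum_jg(\theta_j)/\Delta_j$ is the coefficient of degree $r-1$ in the Lagrange interpolant of $g$ at the $\theta_j$. It vanishes if $\deg g\le r-2$. Since $t_{i,a,j}(y)=b_{i,a}+\delta\theta_j$, we obtain

$$\sum_{j=1}^{r_i}\psi_{i,j}(y)\,g\big(t_{i,a,j}(y)\big)=0\qquad\text{whenever }\deg g\le r_i-2.\tag{6}$$

For $x=x(\mathbf a,\mathbf j)$, define $w(x)=\prod_{i=1}^d\psi_{i,j_i}(x_{i-1})$. Its sign is the label of $x$.

Along a row in direction $i$, the coordinates $x_1,\dots,x_{i-1}$ are constant. By (2), the later coordinates are fixed affine functions of $x_i$. On this row we can thus write $w(x)\lambda(x)=\psi_{i,j_i}(x_{i-1})\,g(x_i)$, for a single polynomial $g$ with

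$$\deg g\le1+\sum_{i'>i}\frac{r_{i'}}2=\frac{r_i}2-1\le r_i-2 .$$

The claim follows from (6). ∎

The test for the cluster $\mathbf a$ is the linear functional

$$\Lambda_{\mathbf a}(f)=\sum_{\mathbf j}w(x(\mathbf a,\mathbf j))\,f(x(\mathbf a,\mathbf j)).$$

By Lem. 3, it vanishes on affine functions.

**Lemma 4.** *For every affine $\lambda$, at most $(d!)^2R$ tuples $\mathbf a\in[k]^d$ satisfy $\Lambda_{\mathbf a}(\phi\circ\lambda)\ne0$.*

*Proof.* We prove a more general claim. Let $T\subseteq[d]$ have $s$ elements, and fix $(a_i,j_i)$ for every $i\notin T$. Call $\mathbf a_T\in[k]^T$ *active* if

$$\sum_{\mathbf j_T}w(x(\mathbf a,\mathbf j))\,\phi\big(\lambda(x(\mathbf a,\mathbf j))\big)\ne0,\tag{7}$$

where $\mathbf j_T$ ranges over $\prod_{i\in T}[r_i]$. We claim that at most $(s!)^2\prod_{i\in T}r_i$ tuples are active. The lemma is the case $T=[d]$.

We use induction on $s$. For $s=0$ there is only one tuple, so let $s\ge1$. All the points under consideration lie in the affine subspace $F$ defined by the equations (2) with $i\notin T$. These equations are triangular, so $(x_i)_{i\in T}$ are affine coordinates on $F$.

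Suppose that $\mathbf a_T$ is active. Then $\lambda$ takes both a positive and a negative value on the points in (7). Otherwise $\phi\circ\lambda$ would agree there with $\lambda$ or with $0$, and splitting the sum into rows in any direction $i\in T$ would give zero by Lem. 3. Hence $\lambda$ is nonconstant on $F$, and it vanishes at a convex combination of these points. The coordinates $(x_i)_{i\in T}$ of this zero are within $\rho$ of $(b_{i,a_i})_{i\in T}$.

If $s+1$ active tuples differed pairwise in every coordinate, then (G) would give $s+1$ affinely independent zeros of a nonconstant affine function on the $s$-dimensional space $F$. This is impossible. A maximal family of active tuples that differ pairwise in every coordinate therefore has at most $s$ members. By maximality, every active tuple agrees with one of these members in some coordinate.

We count the active tuples by choosing such a coordinate $i\in T$ and one of at most $s$ values of $a_i$. Since (7) is nonzero, the part of the sum with some fixed value of $j_i\in[r_i]$ is nonzero. The remaining entries of the tuple are then active for $T\setminus\{i\}$, with $(a_i,j_i)$ fixed. By induction, the number of active tuples is at most

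$$\sum_{i\in T}s\,r_i\,((s-1)!)^2\prod_{i'\in T\setminus\{i\}}r_{i'}=(s!)^2\prod_{i\in T}r_i .\qquad∎$$

*Proof of Thm. 2.* For part 1, take $v$ from Lem. 2, and let $f$ be any network with $N$ neurons. By linearity and Lem. 4, we have $\Lambda_{\mathbf a}(f)\ne0$ for at most $N(d!)^2R$ clusters.

If $f$ classifies every point of a cluster correctly, then $w(x)f(x)\ge0$ at its positive points and $w(x)f(x)>0$ at its negative points, so $\Lambda_{\mathbf a}(f)>0$. An error rate of at most $\frac1{2R}$ means at most $k^d/2$ mistakes, which leaves at least $k^d/2$ clusters without a mistake. Hence $N(d!)^2R\ge k^d/2$.

For part 2, let $\mathbb S$ be the set of local maxima of $v$. By Lem. 1, $|\mathbb S|\le\binom nd$. For $s\in\mathbb S$, let $V_s$ be the $d$-dimensional space of affine functions that vanish at $s$. Choose a group of $d+1$ functions from each $V_s$ so that:

- (a) each group spans its space $V_s$;
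- (b) any $d+1$ of the chosen functions that are not all from one group are linearly independent.

Each of these finitely many conditions fails on an algebraic set, so a generic choice works provided that each can be met on its own. This is clear for (a). For (b), order the functions so that the first belongs to $s'$ and the last to $s\ne s'$. Choose the first outside $V_s$, and choose the next $d-1$ greedily to preserve independence. Their span has dimension $d$ and differs from $V_s$, so the last function can be chosen outside this span.

The constant $1$ is a linear combination of any $d+1$ functions as in (b). For small enough $\sigma>0$, no such $d+1$ functions can therefore all have absolute value below $\sigma$ at one point. Let

$$H(u)=\phi(u+1)-2\phi(u)+\phi(u-1)=\max(0,1-|u|),\qquad f=\sum_\lambda H(\lambda/\sigma)-(d+1),$$

where $\lambda$ ranges over the chosen functions. If $f(x)\ge0$, then at least $d+1$ summands are nonzero. By the choice of $\sigma$, they form exactly one group, and each of them must equal $1$. By (a), this gives $x\in\mathbb S$. Conversely, $f\ge0$ on $\mathbb S$. The network $f$ has $3(d+1)|\mathbb S|$ neurons.

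For part 3, let $f=\sum_iH(\lambda_i/\sigma)-1$, where $\lambda_i$ ranges over the nonconstant neuron inputs of $v$. Every local maximum lies on some hyperplane $\lambda_i=0$, so $f\ge0$ there. All mistakes thus lie in $\bigcup_i\{|\lambda_i|<\sigma\}\setminus\mathbb S$. As $\sigma\to0$, these sets decrease to a Lebesgue null set disjoint from $\mathbb S$, so their probability under $D$ tends to zero. ∎
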